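\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cG}{{\mathcal G}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\car}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\title{Streams and cascades of Dirac masses at an attracting vertex\\ in deterministic mean field games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe how the mass gathered at a vertex is released in a deterministic mean field game. In the main setting, the state space is a junction, the control cost is quadratic, the coupling is given by a smooth kernel, the running cost increases with the distance to the vertex, and the horizon is long. The whole population then collapses onto the vertex before it leaves.

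If the coupling is non-degenerate, and the running cost jumps at the entrance of every edge or of none, the distribution of states has no Cantor part after the collapse. For crowd-averse agents, we classify the outgoing flux near the times at which a single edge is optimal and the flux has positive density. Where the cost jumps, the flux is a continuous stream. Where it does not, the flux may also be an infinite cascade of Dirac masses. Their sizes and spacings decay geometrically, with a ratio $\lambda$ that is independent of the data: $\lambda+\lambda^{-1}=1+\sqrt6$.

Cascades occur in an explicit autonomous monotone game, and they persist under smooth perturbations of it. For symmetric, strictly monotone kernels and a generic time-dependent potential, a stream into an edge without jump cannot start or stop at such a time except through a cascade. The classification for edges without jump extends to general networks and non-separable costs, under a local hypothesis on the equilibrium.
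\end{abstract}

\paragraph{MSC codes} 35Q89, 35R02, 35R35, 49N60, 49N80, 91A16.

\section{Introduction}

This paper concerns the singular part of the distribution of states in deterministic Mean Field Games (MFGs) on networks. We use the framework of Achdou, Mannucci, Marchi and Tchou \cite{AMMT} and of Achdou, Marchi and Tchou \cite{AMT}: the agents choose their velocity, may wait at the vertices, and pay costs that are non-local in the distribution and may jump at the vertices. These works construct equilibria and derive a continuity equation in which the flux from a vertex into an edge is a distribution in time. They also point out that Dirac masses can form at a vertex, travel along the edges, split or disappear. Our purpose is to find the laws that govern this splitting.

In Euclidean space, for the smooth first order MFGs of Lasry and Lions \cite{LL} with quadratic control cost, a bounded density remains bounded, see \cite{C}. Concentration caused by state constraints was observed in \cite{AHLLM}. It led Cannarsa and Capuani \cite{CC} to define equilibria as measures on trajectories, see also \cite{CCC}, and this is the notion used on networks. For smooth quadratic costs, it is proved in \cite{AMMT} that point masses neither appear nor vanish inside an edge, so everything is decided at the vertices. For local couplings on the line there is a precise regularity theory of the free boundary \cite{CMP,Mu}, but there the coupling prevents concentration. We know of no earlier description of the measures that a vertex can emit.

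We mostly work on a junction, with a quadratic control cost and a coupling $\int k(x,y)\,m(dy)$ that is smooth on each edge. We assume that the running cost increases with the distance to the vertex and that the horizon is long. Any compactly supported initial distribution then becomes a Dirac mass at the vertex, which the terminal cost may later break up. We call an edge {\sl transversal} if the running cost jumps when one enters it, and {\sl tangential} otherwise. Tangential edges are not exceptional: the waiting cost in \cite{AMT} is a minimum, so the cheapest edge has no jump unless the vertex offers a strictly lower cost of its own. The results are the following.
\begin{itemize}
\item If the coupling is non-degenerate at the vertex, and edges of the two kinds are never optimal at the same time, the outgoing fluxes consist of a locally bounded density and countably many atoms. The distribution has no Cantor part after the collapse (Theorem \ref{th:cantor}). This is an effect of the interaction: it fails for $k=0$.
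\item Suppose that the agents are crowd-averse near the vertex. Consider a time at which only one edge is optimal and near which the flux has positive density. On a transversal edge, the flux is a continuous stream. On a tangential edge there is one more possibility, an infinite cascade of Dirac masses. Each is asymptotically $\lambda=0.3194\ldots$ times as heavy as its larger neighbour, whatever the data (Theorem \ref{th:class}).
\item A cascade occurs in the simplest monotone game, in which the agents interact through their mean position (Theorem \ref{th:example}). The coupling is repulsive and the data are smooth and autonomous, yet every equilibrium develops infinitely many point masses.
\item When the equilibrium is unique, a cascade at the end of a stream survives all small smooth perturbations of the potential, the kernel and the terminal cost. For symmetric, strictly monotone kernels and a generic time-dependent potential, streams on tangential edges start and stop only through cascades, at the times covered by the classification (Theorem \ref{th:generic}).
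\end{itemize}
Thus the picture of an equilibrium as a piecewise smooth density plus finitely many travelling atoms is false on an open set of games. We do not classify the times at which several edges are optimal, nor those at which the flux has zero density.

Cascades are a collective form of the chattering discovered by Fuller \cite{F}, whose stability in finite-dimensional control was studied by Kupka \cite{K} and by Zelikin and Borisov \cite{ZB}. The closest precedent is Robbins' example of a third order state constraint \cite{R}. Its optimality system is our blow-up limit, and the self-similar solution and its ratio go back to that paper. Here, however, each agent controls her velocity and leaves the vertex once, and no trajectory chatters. The high order is produced by the equilibrium condition.

The strategy is to study the excess cost $W(s)$ of leaving at time $s$. It is nonnegative and vanishes on the support of the flux. On a tangential edge, three derivatives of $W$ bring out the slope of the running cost at the vertex, and three derivatives of this slope bring out the flux. Hence $W$ solves an obstacle problem of order six, whose contact force is the flux. On a transversal edge the order is four. The coefficients depend on the whole equilibrium and are not smooth. We treat them by a monotonicity formula along the contact set, followed by a blow-up argument in the spirit of the classical obstacle problem \cite{Ca}. The monotonicity argument of \cite{LL} is used for the example and for genericity.

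Section \ref{sec:OC} studies the control problem of one agent, and Section \ref{sec:obst} the obstacle problem. The main theorems are stated and proved in Section \ref{sec:MFG}. Section \ref{sec:net} extends the classification on tangential edges to general networks and non-separable costs, under a local hypothesis on the equilibrium. The self-similar solution is computed in the Appendix.

\subsection{Notation}

\paragraph{The junction}
Let $\cG=\bigcup_{i=1}^NJ_i\subset\R^N$, where $J_i=\R_+e_i$. When the edge is clear, a point is identified with its distance to the vertex $0$. Space derivatives are taken along the edges, oriented away from $0$. A function is {\sl edgewise smooth} if it is continuous, and of class $C^\infty$ when each space variable is restricted to a closed edge.

\paragraph{Measures}
The distributional derivative of a function $w$ of one variable is $Dw$. The {\sl Cantor part} of a measure is its non-atomic singular part with respect to length. We set
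\begin{equation}\label{eq:const}
\lambda=\frac{1+\sqrt6-\sqrt{3+2\sqrt6}}2=0.3194\ldots,\qquad
\kappa=\frac{5+2\sqrt6}{15+4\sqrt6}\sqrt{3+2\sqrt6}=1.1219\ldots
\end{equation}

\begin{definition}
Let $\nu$ be a nonnegative measure defined near $s_*\in\R$, let $\rho>0$, and fix a side of $s_*$. We say that on this side $\nu$ is
\begin{itemize}
\item {\rm at rest}, if it vanishes in an open one-sided neighbourhood of $s_*$;
\item a {\rm stream} of rate $\rho$, if in such a neighbourhood it has a continuous density that tends to $\rho$ at $s_*$;
\item a {\rm cascade} of rate $\rho$, if in such a neighbourhood $\nu=\sum_nM_n\delta_{s_n}$, where $s_n\to s_*$ strictly monotonically and
\[
\frac{|s_{n+1}-s_*|}{|s_n-s_*|}\to\lambda,\qquad \frac{M_n}{|s_n-s_*|}\to\kappa\rho .
\]
\end{itemize}
\end{definition}

\section{Optimal departures from the vertex}\label{sec:OC}

\subsection{Setting and assumptions}
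Fix $c_1,\dots,c_N\ge0$. A trajectory $\gamma\in W^{1,2}(t,T;\cG)$ has the cost
\begin{equation}\label{eq:cost}
\int_t^T\Bigl(\frac{|\gamma'(\tau)|^2}2+\sum_{i=1}^N\frac{c_i^2}2\car_{\gamma(\tau)\in J_i\setminus\{0\}}+F(\gamma(\tau),\tau)\Bigr)d\tau+g(\gamma(T)).
\end{equation}
The edge $J_i$ is {\sl tangential} if $c_i=0$ and {\sl transversal} if $c_i>0$. We fix $R,\theta>0$ and assume:
\begin{description}
\item{[H1]} $g$ is edgewise smooth and bounded with all its derivatives. $F$ is continuous on $\cG\times[0,T]$, and on each edge its $x$-derivatives of every order $\ge1$ are continuous and bounded.
\item{[H2]} $\partial_xF\ge\theta$ and $T>t_0+2G/\theta$, where $t_0=\sqrt{2R/\theta}$ and $G=\|g'\|_\infty$.
\end{description}
We use the following facts from \cite[Sections 2.2 and 2.5]{AMT}. Optimal trajectories exist. While an optimal trajectory is inside an edge, it is $C^1$ and solves $\gamma''=\partial_xF(\gamma,t)$. If $\gamma(T)\ne0$, then $\gamma'(T)=-g'(\gamma(T))$.

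For $s\in[t_0,T]$, let $\gamma_{i,s}$ be the trajectory that stays at $0$ on $[t_0,s]$ and then solves in $J_i$
\[
\gamma''=\partial_xF(\gamma,t),\qquad\gamma(s)=0,\quad\gamma'(s+)=c_i .
\]
By [H2] it does not return to the vertex. Note that $\gamma_{i,T}\equiv0$.

\begin{lemma}\label{lem:traj}
Let $\gamma$ be optimal, starting from $(x,0)$ with $|x|\le R$ or from $(0,t_0)$. Then $\gamma=0$ on $[t_0,T-G/\theta]$ and $|\gamma'|\le G$ on $[t_0,T]$. If $F$ is locally Lipschitz on $\cG\times[t_0,T]$, then $\gamma$ coincides on $[t_0,T]$ with some $\gamma_{i,s}$.
\end{lemma}
\begin{proof}
Waiting at $0$ is strictly cheaper than any excursion from $0$ to $0$. So $\{\gamma=0\}$ is empty or is an interval $[\sigma,s]$, and $\gamma''\ge\theta$ outside it. If it were empty, then $\gamma'(t)\le G-\theta(T-t)$, and $\gamma(T)\le R+GT-\theta T^2/2<0$, which is absurd. If $x\ne0$, then $\gamma'(\sigma-)\le0$ gives $R\ge\theta\sigma^2/2$, that is, $\sigma\le t_0$. If $s<T$, then $\gamma'(s+)\ge0$ gives $G\ge\gamma'(T)\ge\theta(T-s)$. This proves the first claim.

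Suppose that $\gamma$ enters $J_i$ at $s<T$, and set $E=\frac12|\gamma'|^2-\frac12c_i^2\car_{t>s}-F(\gamma,t)$. For $\chi\in C_c^\infty(t_0,T)$, the cost of $\gamma\circ({\rm id}+\eps\chi)^{-1}$ exceeds that of $\gamma$ by at most $-\eps\int E\chi'+C|\eps|\int|\chi|+O(\eps^2)$. Hence $|\int E\chi'|\le C\int|\chi|$. So $E$ is Lipschitz, and $\gamma'(s+)=c_i$.
\end{proof}

\subsection{The excess cost}
From now on $F$ is locally Lipschitz on $\cG\times[t_0,T]$. Let $W_i(s)\ge0$ be the cost of $\gamma_{i,s}$ minus the optimal cost from $(0,t_0)$. Set
\[
K_i=\{s\in(t_0,T):W_i(s)=0\},
\]
and let $K_i^*$ be the set of non-isolated points of $K_i$. We say that $J_i$ is {\sl active} at $s$ if $s\in K_i$.

Fix $i$ and write $f_i(s)=\partial_xF|_{J_i}(0,s)\ge\theta$. For $x,p\ge0$, let $X(t)=X(t;x,p,s)$ solve $X''=\partial_xF(X,t)$ in $J_i$, with $X(s)=x$ and $X'(s)=p$. Define
\[
U(x,p,s)=X'(T)+g'(X(T)).
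\]
This function is smooth in $(x,p)$ and constant along the flow, so
\begin{equation}\label{eq:transport}
U_s+pU_x+\partial_xF(x,s)\,U_p=0 .
\end{equation}
Below, $U$ and its derivatives are evaluated at $(0,c_i,s)$. Set $\zeta_s(t)=-\partial_s\gamma_{i,s}(t)$ for $t>s$. Set also $w_0=W_i$, $w_1=-U$, and
\[
\begin{array}{llll}
w_2=U_p,& w_3=-U_x-f_iU_{pp},& b_i=U_{pp}&\quad\text{if }c_i=0,\\[2pt]
w_2=c_iU_x+f_iU_p,&& b_i=U_p&\quad\text{if }c_i>0.
\end{array}
\]

\begin{lemma}\label{lem:W}
We have $w_0'=\zeta_s(T)w_1$. If $c_i=0$, then $w_1'=f_iw_2$ and $w_2'=w_3$. If $c_i>0$, then $w_1'=w_2$. Moreover:
\begin{enumerate}
\item $w_1=0$ on $K_i$, and all the functions $w_l$ above vanish on $K_i^*$;
\item if $s<s'$ belong to $K_i$, then $\gamma_{i,s}>\gamma_{i,s'}$ on $(s,T]$;
\item if $s\in K_i^*$, then $\zeta_s>0$ on $(s,T]$ and $b_i(s)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiate the cost of $\gamma=\gamma_{i,s}$ in $s$ and integrate by parts. Since $\zeta_s(s+)=c_i$,
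\[
W_i'(s)=-c_i^2-[\gamma'\zeta_s]_s^T-g'(\gamma(T))\zeta_s(T)=-\zeta_s(T)U .
\]
The other identities follow from \eqref{eq:transport} and its derivative in $p$. Point 1 follows from the terminal condition and Rolle's theorem.

Suppose that the trajectories in point 2 meet at $t\in(s',T]$. Their velocities agree there. For $t=T$ this is the terminal condition. For $t<T$ it holds because following one and then the other is optimal, hence $C^1$. Backward uniqueness gives $\gamma_{i,s}(s')=0$, a contradiction.

The function $\zeta_s=c_iX_x+f_iX_p$ solves $\zeta''=\partial_x^2F\,\zeta$ with $\zeta'(s)=f_i>0$, so it has no double zero. If $s\in K_i^*$, it is nonnegative by point 2, hence positive on $(s,T)$. Also
\[
\zeta_s'(T)+g''\zeta_s(T)=c_iU_x+f_iU_p=w_1'(s)=0,
\]
so $\zeta_s(T)>0$. Combining the last equation with the Wronskian identity $X_x(T)U_p-X_p(T)U_x=1$, we get
\begin{equation}\label{eq:gradU}
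(U_x,U_p)=(-f_i,c_i)/\zeta_s(T).
\end{equation}
Thus $b_i=c_i/\zeta_s(T)$ if $c_i>0$. If $c_i=0$, then $w_3(s)=0$ gives $b_i=1/\zeta_s(T)$.
\end{proof}

\section{A class of obstacle problems of order six}\label{sec:obst}

\subsection{Setting and first properties}
A {\sl chain} on an open interval $I$ consists of locally Lipschitz functions $w_0,\dots,w_4$, a function $w_5\in BV_{\rm loc}(I)$ and a measure $\eta\ge0$ such that
\begin{equation}\label{eq:chain}
\begin{gathered}
w_l'=a_lw_{l+1}\quad(0\le l\le4),\qquad Dw_5=a_5\,ds-\eta,\\
w_0\ge0,\qquad{\rm supp}\,\eta\subset K:=\{w_0=0\}.
\end{gathered}
\end{equation}
Here $a_0,\dots,a_4$ are continuous and positive. The function $a_5$ is locally bounded, and continuous except possibly at the atoms of $\eta$. Note that $w_1=0$ on $K$. A {\sl gap} is a component of $I\setminus K$ with both endpoints in $K$. The reflection $w_l\mapsto(-1)^lw_l(-\,\cdot)$ maps chains to chains.

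\begin{proposition}\label{prop:obst}
Let $s_*$ be a non-isolated point of $K$. If $a_5(s_*)\le0$, then $\eta([s_*-r,s_*+r])=o(r)$. If $a_5(s_*)>0$, then on each side from which $K$ accumulates at $s_*$, the measure $\eta$ is a stream or a cascade of rate $a_5(s_*)$.
\end{proposition}

The proof is given in Section \ref{sec:proofobst}, after three lemmas.

\begin{lemma}\label{lem:growth}
Let $s_*$ be a non-isolated point of $K$. For small $r$ and for $s$ near $s_*$,
\[
\eta([s_*-r,s_*+r])\le Cr\sup_{|\sigma-s_*|\le2r}a_5^+(\sigma),\qquad|w_l(s)|\le C|s-s_*|^{6-l}.
\]
In particular $s_*$ is not an atom of $\eta$. If $a_5>0$ on $I$, then $s_*$ is not an endpoint of a gap.
\end{lemma}
\begin{proof}
We may assume that $s_*=0$ and that $K$ accumulates from the left. By Rolle's theorem, $w_0,\dots,w_4$ vanish at $0$, and $w_5(0-)=0$. Thus $w_5(s)=\int_0^sa_5-\eta([0,s])$ for a.e. $s>0$. Five integrations give
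\[
0\le w_0(2r)=\int_0^{2r}\Gamma_r(s)w_5(s)\,ds,\qquad C^{-1}(2r-s)^4\le\Gamma_r(s)\le C(2r-s)^4 .
\]
This yields the bound on $\eta([0,r])$. Hence $\eta(\{0\})=0$ and $w_5(0+)=0$, and the same argument applies on the left. The bounds on $w_l$ follow by integration. If $a_5>0$ and $(0,\sigma)$ were a gap, then $w_5,\dots,w_1$ would be positive on it, and $w_0(\sigma)>0$. This is impossible, and a gap on the left is excluded by reflection.
\end{proof}

\subsection{A monotonicity formula on the contact set}
Set $q=w_2w_3$. A chain is {\sl regular} on $I$ if there are constants $\bar a_l>0$ such that $|a_l/\bar a_l-1|\le\eps_0$ on $I$ for $0\le l\le5$. The absolute constant $\eps_0\in(0,1)$ is chosen in the next proof.

\begin{lemma}\label{lem:mono}
For a regular chain, $q$ is nondecreasing on $K$. The set $K^0=K\cap\{q=0\}$ is an interval, possibly empty or a point, and it contains every non-isolated point of $K$. For $s<s'$ in $K$,
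\begin{equation}\label{eq:length}
\bigl|[s,s']\setminus K\bigr|\le C\max(|q(s)|,|q(s')|)^{1/7},
\end{equation}
where $C$ depends only on the $\bar a_l$.
\end{lemma}
\begin{proof}
Multiplying the $w_l$ and $\eta$ by positive constants, we may take $\bar a_l=1$. We claim that there are $\eps_0,c>0$ such that, for every gap $(\sigma,\sigma')$,
\begin{equation}\label{eq:gap}
q(\sigma')-q(\sigma)\ge c\bigl(|q(\sigma)|+|q(\sigma')|+(\sigma'-\sigma)^7\bigr).
\end{equation}
By the scaling $w_l\mapsto h^{l-6}w_l(\sigma+h\,\cdot)$, it suffices to treat the gap $(0,1)$. Suppose that \eqref{eq:gap} fails along a sequence with $\eps_0,c\to0$. Divide the functions by $1+\sum_l|w_l(0+)|$. Along a subsequence they converge uniformly on $(0,1)$ to $P,P',\dots,P^{(5)}$, where $P$ is a nonzero polynomial of degree at most $6$. It satisfies $P\ge0$ on $[0,1]$ and $P^{(6)}\ge0$. It has double zeros at $0$ and $1$, so $P'''\not\equiv0$. The failure of \eqref{eq:gap} gives $[P''P''']_0^1\le0$. But
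\[
[P''P''']_0^1=\int_0^1|P'''|^2+\int_0^1PP^{(6)}>0 .
\]
This proves \eqref{eq:gap}.

By Lemma \ref{lem:growth}, $q$ vanishes at the non-isolated points of $K$, so $q'=0$ a.e. on $K$. Hence $q(s')-q(s)$ is the sum of the increments of $q$ over the gaps in $[s,s']$. These increments are positive, and the first two assertions follow.

Let $Q=\max(|q(s)|,|q(s')|)$. Consider the gaps in $[s,s']$ for which $\max(|q(\sigma)|,|q(\sigma')|)\in(2^{-n-1}Q,2^{-n}Q]$. Their increments are at least $c2^{-n-1}Q$ each, and at most $2^{1-n}Q$ in total. So there are at most $4/c$ of them, each of length at most $(2^{1-n}Q/c)^{1/7}$. Summing over $n\ge0$ gives \eqref{eq:length}.
\end{proof}

The next lemma describes Robbins' solution \cite{R}. It is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:model}
There is a nonnegative $Z\in C^4([-1,\infty))$ whose zero set is $\{-\lambda^n:n\ge0\}\cup[0,\infty)$, such that $Z(\lambda s)=\lambda^6Z(s)$, $Z'(-1)=0<Z''(-1)$, and
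\[
D^6Z=\car_{s<0}\,ds-\kappa\sum_{n\ge1}\lambda^n\delta_{-\lambda^n}\quad\text{in }(-1,\infty).
\]
\end{lemma}

\subsection{Proof of Proposition \ref{prop:obst}}\label{sec:proofobst}
By Lemma \ref{lem:growth}, $a_5$ is continuous at $s_*$, and the first assertion follows from the same lemma. Let $a_5(s_*)>0$. We may assume that $s_*=0$, that $a_l(0)=1$ for all $l$, that the chain is regular, and that $K$ accumulates from the left.

If $K^0$ contains a point $s<0$, then all the $w_l$ vanish on $(s,0)$. There $\eta=a_5\,ds$, and we have a stream. Otherwise the negative points of $K$ are isolated, so near $0$ they form an increasing sequence $s_n=-r_n\to0$. By Lemma \ref{lem:mono},
\begin{equation}\label{eq:nondeg}
r_n\le C|q(s_n)|^{1/7}.
\end{equation}

By Lemma \ref{lem:growth}, along a subsequence the functions $r_n^{l-6}w_l(r_n\cdot)$, $l\le4$, converge uniformly on $[-2,0]$ to the derivatives $z^{(l)}$ of a function $z$, and the rescaled measures converge weakly. Since $|z^{(l)}(s)|\le C|s|^{6-l}$ for $l\le5$, we may extend $z$ by zero to $s>0$. Then
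\[
z\ge0,\qquad\eta_z:=ds-D^6z\ge0,\qquad\int z\,d\eta_z=0,\qquad z(-1)=z'(-1)=0 .
\]
Moreover $z''(-1)>0$, by \eqref{eq:nondeg}.

Choose $\ell>0$ so that $\hat z(s)=\ell^6Z((s+1)/\ell-1)$ satisfies $\hat z''(-1)=z''(-1)$. The difference $z-\hat z$ and its first two derivatives vanish at $-1$, and it vanishes for large $s$. Three integrations by parts on $(-1,\infty)$ give
\[
\int|z'''-\hat z'''|^2=\int(z-\hat z)\,d(\eta_z-\eta_{\hat z})=-\int\hat z\,d\eta_z-\int z\,d\eta_{\hat z}\le0 .
\]
Thus $z=\hat z$ on $[-1,\infty)$, and in particular $\ell\le1$.

The zeros of $z$ in $[-1,\ell-1)$ are the points $\sigma_j=-1+\ell(1-\lambda^j)$, $j\ge0$. For large $n$, the set $K/r_n$ has a point near $\sigma_j$: this is clear for $j=0$, and for $j\ge1$ the point $\sigma_j$ is an atom of $\eta_z$. It has only one such point, since $z''(\sigma_j)>0$ makes the rescaled $w_1$ strictly increasing there. It avoids any given compact set on which $z>0$. Therefore $s_{n+j}/r_n\to\sigma_j$ for each $j$.

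Apply \eqref{eq:nondeg} at the index $n+j$ and let $n\to\infty$. We obtain $|\sigma_j|\le C|z''(\sigma_j)z'''(\sigma_j)|^{1/7}\le C'\lambda^j$. Letting $j\to\infty$ gives $\ell=1$. Hence $r_{n+1}/r_n\to\lambda$ and $\eta(\{s_{n+1}\})/r_n\to\kappa\lambda$. These limits do not depend on the subsequence, so $\eta$ is a cascade of rate $1$. \qed

\section{Mean Field Games}\label{sec:MFG}

\subsection{Setting and main results}\label{sec:results}
Let $m_0$ be a probability measure supported in $\{|x|\le R\}$. A {\sl relaxed equilibrium} is a probability measure on trajectories, with time marginals $m(t)$ and $m(0)=m_0$, whose support consists of optimal trajectories for \eqref{eq:cost} with
\[
F(x,t)=V(x,t)+\int_\cG k(x,y)\,m(t)(dy).
\]
Throughout this section we assume:
\begin{description}
\item{[M1]} $V$, $k$ and $g$ are edgewise smooth. The functions $k$, $g$, and all derivatives of order $\ge1$ of $V$, $k$, $g$ are bounded.
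\item{[M2]} $\inf_{x,y,t}\partial_x(V(x,t)+k(x,y))>\theta>0$ and $T>t_0+2G/\theta$, with $t_0$ and $G$ as in [H2].
\end{description}
Relaxed equilibria exist by \cite[Section 3.2]{AMT}. The explicit dependence of $V$ on time does not affect that proof, whose control problems are already non-autonomous.

By Lemma \ref{lem:traj}, $m(t_0)=\delta_0$, and $F$ is Lipschitz for $t\ge t_0$. So after $t_0$ every agent follows some $\gamma_{i,s}$. The {\sl flux} into $J_i$ is the measure $\nu_i$ on $(t_0,T)$ defined by
\[
\nu_i((t_0,t))=m(t)(J_i\setminus\{0\}).
\]
It is the distribution $q_i$ in the continuity equation of \cite{AMT}, and ${\rm supp}\,\nu_i\subset K_i$. The relevant feature of the kernel is the matrix
\[
A_{ij}=\partial_x\partial_yk|_{J_i\times J_j}(0,0).
\]
The inequality $A_{ii}>0$ expresses crowd aversion: agents who enter $J_i$ make the cost steeper at its entrance. For $k(x,y)=e^{-|x-y|^2/2}$, with the norm of $\R^N$, the matrix $A$ is the identity.

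\begin{theorem}\label{th:cantor}
Assume that the principal minors of $A$ are nonzero. Consider a relaxed equilibrium in which a tangential and a transversal edge are never active at the same time; this is automatic if all the edges are of the same kind. Then each $\nu_i$ is the sum of a locally bounded density and an atomic measure. For every $t\in[t_0,T]$, $m(t)$ has no Cantor part.
\end{theorem}

\begin{remark}
Some interaction is needed. Take $k=0$, $V=|x|$ and all $c_i=0$. The least cost of reaching $x$ from $0$ is $\frac13(2|x|)^{3/2}$. Choose $g\ge-\frac13(2|x|)^{3/2}$, with equality on $[1,2]\subset J_1$. Then every probability measure on $[T-2,T-\sqrt2]$ is the flux $\nu_1$ of an equilibrium.
\end{remark}

\begin{theorem}\label{th:class}
Consider a relaxed equilibrium and a time $s_*\in(t_0,T)$ at which $J_i$ is the only active edge. Assume $A_{ii}>0$.
\begin{itemize}
\item[(i)] Let $J_i$ be transversal. If $\liminf_{r\to0}\nu_i((s_*,s_*+r))/r>0$, then $\nu_i$ is a stream on the right of $s_*$. The same holds on the left.
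\item[(ii)] Let $J_i$ be tangential. Exactly one of the following holds:
\begin{itemize}
\item[(a)] $s_*$ is an isolated point of ${\rm supp}\,\nu_i$;
\item[(b)] $\nu_i([s_*-r,s_*+r])=o(r)$;
\item[(c)] there is $\rho>0$ such that, on each side of $s_*$, $\nu_i$ is at rest, a stream of rate $\rho$ or a cascade of rate $\rho$. It is not at rest on both sides, and $\nu_i(\{s_*\})=0$.
\end{itemize}
\end{itemize}
\end{theorem}

In case (c), we call $s_*$ an {\sl endpoint} if $\nu_i$ is a stream on exactly one side. The endpoint is {\sl abrupt} if $\nu_i$ is at rest on the other side, and {\sl cascading} otherwise. We call the game {\sl determinate} if the game started from $\delta_0$ at time $t_0$ has only one relaxed equilibrium. All equilibria then coincide after $t_0$.

\begin{theorem}\label{th:example}
Let $c_1=0$. There are $k$ and $g$ with the following property. If $V=\eps|x|$ with $\eps>0$ small, then for every compactly supported $m_0$ and every large $T$, the game is determinate and $\nu_1$ has a cascading endpoint $s_*$. The measure $m(t)$ has infinitely many atoms for every $t\in[s_*,T]$. In the region visited after $t_0$, $k(x,y)=12xy$ and $g$ is a cubic polynomial.
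\end{theorem}

A symmetric kernel is {\sl strictly monotone} if $\|\sigma\|_k^2:=\iint k\,d\sigma\,d\sigma>0$ for all nonzero compactly supported signed measures $\sigma$ of total mass zero. Closeness in $C^r$ refers to uniform norms of the derivatives of orders $1$ to $r$. For fixed $k$ and $g$, the potentials $V$ satisfying [M1] and [M2] form an open subset $\mathcal V$ of a Fr\'echet space, whose seminorms are $|V(0,0)|$ and the uniform norms of the derivatives. In particular, $\mathcal V$ is a Baire space.

\begin{theorem}\label{th:generic}
Fix $T$, $m_0$ and the numbers $c_j$.
\begin{itemize}
\item[(i)] Suppose that the game is determinate and has a cascading endpoint $s_*$, and let $I$ be a neighbourhood of $s_*$. For all data satisfying [M1] and close enough to $(V,k,g)$ in $C^{10}$, every relaxed equilibrium has a cascading endpoint in $I$.
\item[(ii)] Let $k$ be symmetric and strictly monotone. Then the game is determinate for every $V\in\mathcal V$. For $V$ in a residual subset of $\mathcal V$, every endpoint is cascading.
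\end{itemize}
\end{theorem}

Adding a small Gaussian to the kernel of Theorem \ref{th:example} makes it strictly monotone. By (i), for that kernel there is a nonempty open set of potentials for which endpoints do occur.

\subsection{The equation satisfied by the excess cost}
Call a function of time {\sl tame} if it is locally bounded, has one-sided limits, and is continuous except possibly at the atoms of $\sum_j\nu_j$.

\begin{lemma}\label{lem:eq}
Let $I\subset(t_0,T)$ be an open interval in which all the active edges are of the same kind as $J_i$. There is a tame function $\phi_i$ such that the following holds in $I$. If $c_i=0$, then $w_4:=w_3'$ is locally Lipschitz, and $w_5:=w_4'$ satisfies
\begin{equation}\label{eq:six}
Dw_5=\phi_i\,ds-b_i\sum_jA_{ij}f_j\,\nu_j .
\end{equation}
If $c_i>0$, then $w_2$ is locally Lipschitz, and $w_3:=w_2'$ satisfies
\begin{equation}\label{eq:four}
Dw_3=b_i\sum_jA_{ij}c_j\,\nu_j-\phi_i\,ds .
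\end{equation}
\end{lemma}
\begin{proof}
Let $\psi$ be edgewise smooth, and set $\psi_j=\psi|_{J_j}$ and $\Phi(t)=\int\psi\,dm(t)$. Define
\begin{equation}\label{eq:Rn}
\Phi_n(t)=\sum_j\int_{s<t}\partial_t^n\bigl[\psi(\gamma_{j,s}(t))\bigr]\,\nu_j(ds).
\end{equation}
The functions $\Phi_1$ and $\Phi_2$ are tame. The velocity of $\gamma_{j,s}$ jumps by $c_j$ at time $s$, so Fubini's theorem gives
\[
\Phi'=\Phi_1,\qquad D^2\Phi=\Phi_2\,dt+\sum_j\psi_j'(0)c_j\,\nu_j .
\]
These formulas apply to $\psi=\partial_x^lk(x,\cdot)$ for every $l$, locally uniformly in $x$.

In the tangential case the last sum vanishes in $I$. There $\partial_t\partial_x^lF$ is continuous, so each $\gamma_{j,s}$ is $C^3$ for $t>s$, $t\in I$, and $\Phi_3$ is tame. The acceleration jumps by $f_j(s)$ at time $s$, so
\[
\Phi''=\Phi_2,\qquad D^3\Phi=\Phi_3\,dt+\sum_j\psi_j'(0)f_j\,\nu_j\quad\text{in }I .
\]
For $\psi=\partial_xk|_{J_i}(0,\cdot)$ we have $\psi_j'(0)=A_{ij}$. Up to a tame density, therefore, $D^3f_i=\sum_jA_{ij}f_j\nu_j$ in the tangential case, and $D^2f_i=\sum_jA_{ij}c_j\nu_j$ in the transversal case.

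By \eqref{eq:transport}, the $n$-th time derivative of any $(x,p)$-derivative of $U$ is a polynomial in the $(x,p)$-derivatives of $U$ and in the functions $\partial_t^r\partial_x^lF(0,s)$ with $r\le n-1$. It is thus tame for $n\le3$ in the tangential case, and for $n\le2$ in the transversal case. By Leibniz' rule, $D^3w_3+U_{pp}D^3f_i$ has a tame density in the first case, and $D^2w_2-U_pD^2f_i$ has one in the second.
\end{proof}

\subsection{Proofs of Theorems \ref{th:cantor} and \ref{th:class}}

\begin{proof}[Proof of Theorem \ref{th:cantor}]
The sets $K_j$ are relatively closed, so Lemma \ref{lem:eq} applies near each time. Set $v_j=f_j$ and $w=w_5$ in the tangential case, and $v_j=c_j$ and $w=w_3$ in the transversal case.

Since $w_1=0$ on $K_i$, Rolle's theorem shows that $w$ vanishes at every point of $K_i^*$ at which it is continuous. So $w=0$ on $K_i$ outside a countable set. The non-atomic part of the derivative of a $BV$ function vanishes on each of its level sets \cite[Proposition 3.92]{AFP}. Writing $\nu_j^d$ for the non-atomic part of $\nu_j$, we deduce that
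\[
b_i\sum_jA_{ij}v_j\,\nu_j^d=\phi_i\,ds\quad\text{on }K_i^* .
\]
Let $\nu^c$ be the sum of the Cantor parts of the fluxes. Write $\nu_j^d=\xi_j\,(ds+\nu^c)$ and $S(s)=\{j:\xi_j(s)>0\}$. For $(ds+\nu^c)$-a.e. $s$ and every $i\in S(s)$, we have $s\in K_i^*$, so $b_i(s)>0$. For these $i$,
\[
\sum_{j\in S(s)}A_{ij}v_j\xi_j=\begin{cases}\phi_i/b_i& ds\text{-a.e.},\\0&\nu^c\text{-a.e.}\end{cases}
\]
The principal submatrices of $A$ are invertible, so $\nu^c=0$. The densities are locally bounded, because $b_i$ is continuous and positive on the relatively closed set $K_i^*$.

Finally, the restriction of $m(t)$ to $J_i\setminus\{0\}$ is the image of $\nu_i|_{(t_0,t)}$ under $s\mapsto\gamma_{i,s}(t)$. By Lemma \ref{lem:W}, this map is a $C^1$ diffeomorphism near each point of $K_i^*\cap(t_0,t)$. So the image of $\nu_i^d$ is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
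No other edge is active near $s_*$.

$(ii)$ If $s_*$ is isolated in $K_i$, then (a) or (b) holds. Otherwise Lemmas \ref{lem:W} and \ref{lem:eq} show that $w_0,\dots,w_5$ form a chain near $s_*$, with
\begin{equation}\label{eq:MFGchain}
(a_0,\dots,a_5)=(\zeta_s(T),f_i,1,1,1,\phi_i),\qquad\eta=b_iA_{ii}f_i\,\nu_i .
\end{equation}
The factor $b_iA_{ii}f_i$ is continuous and positive near $s_*$. Proposition \ref{prop:obst} and Lemma \ref{lem:growth} give (b) or (c), with $\rho=\phi_i/(b_iA_{ii}f_i)$ evaluated at $s_*$. The three cases are clearly exclusive.

$(i)$ The set $K_i$ accumulates at $s_*$ from the right, and so do the zeros of $w_2$. Hence $w_3(s_*+)=0$, and $w_3\le0$ at continuity points $s>s_*$ arbitrarily close to $s_*$. Integrating \eqref{eq:four} up to these points and using the hypothesis, we get $\phi_i(s_*+)>0$.

Suppose that $K_i$ has a gap $(\sigma,\sigma')$ close to $s_*$ on the right. Then $w_1$ vanishes at $\sigma$, at $\sigma'$, and at a point $\bar\sigma$ of the gap where $w_0$ is maximal. Since $w_1'''=-\phi_i<0$ in the gap, the interpolation error formula gives $w_1<0$ on $(\sigma,\bar\sigma)$. Then $w_0(\bar\sigma)<0$, which is impossible. So $K_i$ contains a right neighbourhood of $s_*$. There $w_3=0$, and $b_iA_{ii}c_i\,\nu_i=\phi_i\,ds$. This is a stream, because $\phi_i$ is tame and there are no atoms.
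\end{proof}

\subsection{Proof of Theorem \ref{th:example}}
We shall use the inequality of Lasry and Lions. Let two populations start from $\delta_0$, have marginals $m$ and $\tilde m$, and be optimal for $F$ and $\tilde F$ respectively, with the same $g$ and $c_j$. Testing each against the trajectories of the other gives
\begin{equation}\label{eq:LL}
\int\!\!\int_\cG(\tilde F-F)\,d(\tilde m(t)-m(t))\,dt\le0 .
\end{equation}
In this subsection the time variable is $\tau=T-t$, and primes on functions of time denote $\tau$-derivatives.

\paragraph{The data}
Let $f^0\in C^1(\R_+)$ be equal to $\tau^{-3}$ for $\tau\ge1$ and solve $(f^0)''=12f^0$ on $[0,1]$. It is positive. Set $X_1=\int_0^1\tau f^0$, $P_1=\int_0^1f^0$, and
\[
\bar g(x)=-P_1(x-X_1)-\tfrac12(x-X_1)^2+\tfrac16(x-X_1)^3 .
\]
Fix $\Lambda$ larger than both critical points of $\bar g$; then $\Lambda>X_1+1$. On $J_1$, let $g=\bar g$ and $\xi(x)=x$ in $[0,\Lambda]$. Extend both smoothly, so that they are nondecreasing beyond $\Lambda$ and eventually constant. On the other edges let $g=\bar g(0)$ and $\xi=0$. Take $k(x,y)=12\,\xi(x)\xi(y)$. Then [M1] holds, and so does [M2] with $\theta=\eps/2$ and $T$ large.

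An optimal trajectory that leaves the vertex ends at a point where $g'<0$. So only $J_1$ can be active, and these trajectories stay in $[0,\Lambda)$. There $F=xf(\tau)$, where $f=\eps+12\bar m$ and $\bar m$ is the mean position. Let $M(\tau)$ be the mass that has left the vertex. The agents leave with zero speed and then have acceleration $f$, so
\begin{equation}\label{eq:fM}
f''=12fM .
\end{equation}
By \eqref{eq:LL}, two equilibria have the same $\bar m$. By \eqref{eq:fM} they have the same $M$, so the game is determinate.

\paragraph{A global chain}
An agent leaving at $\tau$ has final position $X(\tau)=\int_0^\tau\sigma f(\sigma)d\sigma$ and final speed $P(\tau)=\int_0^\tau f$. In this proof we set $w_0=W_1$ and
\begin{gather*}
w_1=P+\bar g'(X),\qquad w_2=\tau^{-1}+\bar g''(X),\qquad w_3=\tau^3f-1,\\
w_4=\tau^{-3}f'+3\tau^{-4}f,\qquad w_5=M-\tau^{-2}.
\end{gather*}
Direct differentiation, using \eqref{eq:fM}, shows that this is a chain with $\eta=\nu_1$ and
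\begin{equation}\label{eq:excoef}
(a_0,\dots,a_5)=(\tau f,\ \tau f,\ \tau^{-2},\ \tau^6,\ 12\tau^{-3}f,\ 2\tau^{-3}).
\end{equation}
It is defined on the interval $\{\tau>0:X(\tau)<\Lambda\}$, which contains $K_1$. All its coefficients are positive.

\paragraph{A reference population}
Take $\eps=0$ and $\tau\in(0,\infty)$. Let the agents leave with the law $\nu^0=2\tau^{-3}\car_{\tau>1}d\tau$, and then move with acceleration $f^0$. Then $M^0=\min(1,\tau^{-2})$, equation \eqref{eq:fM} holds, and the mean position is
\[
\bar m^0(\tau)=\int_\tau^\infty(\sigma-\tau)f^0M^0\,d\sigma=f^0(\tau)/12 .
\]
For $\tau\ge1$ we have $X^0=X_1+1-\tau^{-1}$ and $P^0=P_1+\frac12(1-\tau^{-2})$, and $w^0_1,\dots,w^0_5$ vanish. For $\tau<1$ we have $w_5^0<0$, and four integrations from $\tau=1$ give $w_1^0<0$.

We check that these agents are optimal. Let $\mathcal C(x)$ be the infimum of $\int(\frac12|\gamma'|^2+f^0\gamma)$ over the paths $\gamma\ge0$ that vanish for large $\tau$ and end at $x$. This is a convex problem. An integration by parts shows that the agent leaving at $\tau$ achieves $\mathcal C(X^0(\tau))$, and that $P^0(\tau)$ is a subgradient of $\mathcal C$ at that point. Hence $(\mathcal C+\bar g)'(X^0(\tau))=w_1^0(\tau)$. For $x>X_1+1$, convexity gives $\mathcal C'\ge P_1+\frac12\ge-\bar g'$. So $\mathcal C+\bar g$ attains its minimum at every point of $[X_1,X_1+1]$, as required.

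\paragraph{Existence of a stream}
Return to $\eps>0$. For $\tau>T-t_0$, extend $\bar m$ by $0$ and $F$ by $\eps|x|$. By Lemma \ref{lem:traj}, the equilibrium trajectories remain optimal on any longer time interval. So \eqref{eq:LL} applies to the equilibrium and the reference population. It gives
\[
12\|\bar m-\bar m^0\|_{L^2(\R_+)}^2\le\eps\int_0^\infty(\bar m^0-\bar m)\le\eps\|\bar m^0\|_{L^1(\R_+)} .
\]
Thus $f\to f^0$ in $L^2(0,3)$ as $\eps\to0$, uniformly in $T$ and $m_0$. These functions are convex, so they converge in $C^1_{\rm loc}(0,3)$. By \eqref{eq:fM}, $\nu_1\to\nu^0$ weakly in $(0,3)$.

In a small fixed neighbourhood of $\tau=2$, the chain is therefore regular for small $\eps$, with fixed constants $\bar a_l$, and $q\to0$ uniformly. Pick two distinct points of this neighbourhood. They lie in ${\rm supp}\,\nu^0$, so they are limits of points of $K_1$. By \eqref{eq:length}, $K_1$ has positive measure in the neighbourhood when $\eps$ is small. By Lemma \ref{lem:mono}, it contains a nontrivial interval.

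\paragraph{Conclusion}
Let $\tau_*$ be the largest point of the component of $K_1$ that contains this interval. We have $w_5(\tau_*-)=0$, and $\tau_*$ is not an atom by Lemma \ref{lem:growth}. Hence $\nu_1(\{\tau>\tau_*\})=\tau_*^{-2}>0$, and $K_1$ has points beyond $\tau_*$. By Lemma \ref{lem:growth} and \eqref{eq:excoef}, no gap has $\tau_*$ as an endpoint. So $K_1$ accumulates at $\tau_*$ from above. On that side $\nu_1$ is not a stream, by the choice of $\tau_*$. By Proposition \ref{prop:obst}, it is a cascade.

All its atoms leave before $s_*=T-\tau_*$, and they stay apart by point 2 of Lemma \ref{lem:W}. \qed

\subsection{Proof of Theorem \ref{th:generic}}
We work with the games started from $\delta_0$ at time $t_0$, and with the chain \eqref{eq:MFGchain}. We treat endpoints with the stream on the right, which we call {\sl starting points}. The proof for the other endpoints is obtained by exchanging left and right. Part (i) follows from the next lemma.

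\begin{lemma}\label{lem:stab}
Let the game be determinate, and let $s_*$ be a starting point on $J_i$. Let $(V^n,k^n,g^n)\to(V,k,g)$ in $C^{10}$, and choose any equilibrium for each $n$. There is an open interval $I\ni s_*$ such that, for large $n$:
\begin{enumerate}
\item only $J_i$ is active in $I$, and the $n$-th chain is regular on $I$;
\item $\nu_i^n$ has a starting point $s_*^n$, and $s_*^n\to s_*$;
\item if $s_*$ is cascading, so is $s_*^n$.
\end{enumerate}
The interval does not depend on the sequence. Moreover, $\phi_i^n(s_n)\to\phi_i(s_*)$ whenever $s_n\to s_*$.
\end{lemma}
\begin{proof}
View the $n$-th equilibrium as a law of $(j,s)$ on the compact set $\{1,\dots,N\}\times[t_0,T]$. The speeds are uniformly bounded. So, along a subsequence, these laws converge weakly, and $\partial_x^lF^n$ converges locally uniformly for $1\le l\le9$. Then the trajectories $\gamma_{j,s}^n$ converge uniformly. So do the functions $W_j^n$, because the optimal cost is the least of the costs of the $\gamma^n_{j,s}$. The limit law is carried by the zeros of the limit functions $W_j$, so it is an equilibrium. By determinacy, the whole sequence converges to the given equilibrium. In particular, only $J_i$ is active in a fixed neighbourhood of $s_*$.

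There we pass to the limit in the formulas of Lemma \ref{lem:eq}. The terms $\Phi_1$ in \eqref{eq:Rn} converge locally uniformly, since the departure speed is zero. So the integrands of $\Phi_2$ and $\Phi_3$ converge uniformly. As $s_*$ is not an atom, the integrals over $\{s<s_n\}$ converge to those over $\{s<s_*\}$. Hence $\phi_i^n(s_n)\to\phi_i(s_*)>0$. The other coefficients, as well as $b_i^n$ and $q^n$, converge uniformly. This holds for every sequence of data and every $s_n\to s_*$. Point 1 follows, with a fixed interval $I$ and with $\bar a_l=a_l(s_*)$.

Take $s_*<s<s'$ close to $s_*$. Both points lie in ${\rm supp}\,\nu_i$, so they are limits of points of $K_i^n$, and $q(s)=q(s')=0$. By \eqref{eq:length}, $K_i^n$ has positive measure between the approximating points. Hence the interval $K^0$ of the $n$-th chain is nontrivial, and its left end $s_*^n$ satisfies $\limsup s_*^n\le s_*$. On the other hand, $W_i>0$ at points arbitrarily close to $s_*$ on the left, so $\liminf s_*^n\ge s_*$. Thus $s^n_*\in I$, and it is a starting point.

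If $s_*$ is cascading, fix an atom of $\nu_i$ in $I$ to the left of $s_*$. For large $n$, $K_i^n$ has a point near this atom, hence to the left of $s_*^n$. No gap ends at $s_*^n$, by Lemma \ref{lem:growth}. So $K_i^n$ accumulates at $s_*^n$ from the left, and Proposition \ref{prop:obst} gives a cascade.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}(ii)]
By \eqref{eq:LL} and strict monotonicity, $m$ is unique. It determines $F$ and the fluxes, so the game is determinate.

\smallskip
\noindent{\it Step 1: reduction.} Let $I$ be an open interval with rational ends and $J_i$ a tangential edge with $A_{ii}>0$. Consider the potentials for which only $J_i$ is active in $I$, $b_i>0$ on $I$, and \eqref{eq:MFGchain} is a regular chain on $I$. Let $\mathcal O$ be the interior of this set. For $V\in\mathcal O$, the only possible starting point in $I$ is the left end of $K^0$. Let $\mathcal B$ be the set of $V\in\mathcal O$ with an abrupt starting point in $I$.

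By Lemma \ref{lem:stab}, every potential with an abrupt starting point belongs to one of these countably many sets $\mathcal B$. We show that each is nowhere dense. By (i), it suffices to approximate any $V\in\mathcal B$ by potentials with a cascading starting point in $I$.

\smallskip
\noindent{\it Step 2: the perturbation.} Let $s_*\in I$ be the abrupt starting point for $V$. Fix $\chi\in C_c^\infty(\R)$ equal to $1$ near $0$, and an integer $r\ge11$. Set $\psi(x)=\partial_yk(x,y)|_{y=0}$, with the derivative taken along $J_i$, and
\[
\tilde V(x,t)=V(x,t)-\eps\,\chi\Bigl(\frac{t-s_*}\delta\Bigr)\psi(x),\qquad\eps=\delta^r .
\]
As $\delta\to0$, $\tilde V\to V$ in $C^{r-1}$, and $\partial_x\tilde V$ stays bounded in $C^r$. Given a neighbourhood of $V$ in $\mathcal O$, we choose $r$ so large that $\tilde V$ lies in it for small $\delta$. By Lemma \ref{lem:stab}, there is a starting point $\tilde s_*\to s_*$. Assume, for a contradiction, that it is abrupt along a sequence $\delta\to0$.

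\smallskip
\noindent{\it Step 3: the response of the population is $o(\eps)$.} Let $\sigma(t)=\tilde m(t)-m(t)$. The Cauchy--Schwarz inequality for $\|\cdot\|_k$, applied to $\sigma(t)$ and to finite differences of Dirac masses, gives
\[
\Bigl|\int\partial_x^lk(x,y)\,\sigma(t)(dy)\Bigr|\le C_l\|\sigma(t)\|_k\qquad(l\ge1).
\]
By symmetry of $k$, this also bounds $e(t)=\int\psi\,d\sigma(t)$. Now \eqref{eq:LL} reads
\[
\int\|\sigma(t)\|_k^2\,dt\le\eps\int\chi\Bigl(\frac{t-s_*}\delta\Bigr)e(t)\,dt ,
\]
so $\int\|\sigma(t)\|_k^2\,dt\le C\eps^2\delta$. It follows that $\|e\|_{L^2}\le C\eps\delta^{1/2}$, and that $\int\sup_x|\partial_x^l(\tilde F-F)|\,dt\le C\eps\delta^{1/2}$ for $l=1,2,3$. By Gronwall's lemma, $\tilde U_x-U_x$ and $\tilde U_{pp}-U_{pp}$ are $O(\eps\delta^{1/2})$, uniformly on $I$.

Fix $s_1\in I$ with $s_1<s_*$, and set $I_\delta=[s_1,\min(s_*,\tilde s_*)]$. Both starting points are abrupt and neither is the end of a gap. So nobody leaves the vertex during $I_\delta$, in either equilibrium. The agents who left earlier solve
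\[
\gamma''=\partial_x\tilde V(\gamma,t)+\int\partial_xk(\gamma,y)\,\tilde m(t)(dy),
\]
or the same equation without tildes. If their trajectories are uniformly bounded in $C^n(I_\delta)$ with $n\le r$, so is the right-hand side, and they are uniformly bounded in $C^{n+2}(I_\delta)$. Hence $e$ is bounded in $C^{r+1}(I_\delta)$, uniformly in $\delta$. Interpolation on subintervals of length $h$ gives
\[
\|e\|_{L^\infty(I_\delta)}\le C\bigl(h^{-1/2}\eps\delta^{1/2}+h^{r+1}\bigr).
\]
For $h=L\delta$, the right-hand side is $C\eps(L^{-1/2}+L^{r+1}\delta)$. Since $L$ is arbitrary, $\|e\|_{L^\infty(I_\delta)}=o(\eps)$. As $\tilde f_i-f_i=-\eps A_{ii}\chi+e$, we obtain
\begin{equation}\label{eq:w3}
\tilde w_3(s)-w_3(s)=\eps A_{ii}b_i(s)\,\chi\Bigl(\frac{s-s_*}\delta\Bigr)+o(\eps)\quad\text{uniformly on }I_\delta .
\end{equation}

\smallskip
\noindent{\it Step 4: conclusion.} The function $w_3$ has a triple zero at $s_*$, and $w_3'''=\phi_i$ to the left of it. The same holds for $\tilde w_3$ at $\tilde s_*$. Both $\phi_i$ and $\tilde\phi_i$ are bounded below on $I$ by a positive constant independent of $\delta$. Evaluating \eqref{eq:w3} at $\min(s_*,\tilde s_*)$ gives $|\tilde s_*-s_*|^3\le C\eps$. So, along a subsequence, $\eps^{-1/3}(\tilde s_*-s_*)\to d$.

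Now put $s=s_*+\eps^{1/3}z$ in \eqref{eq:w3}, with $z<\min(0,d)$, and divide by $\eps$. Since $\eps^{1/3}/\delta\to0$, the last assertion of Lemma \ref{lem:stab} yields
\[
\frac{\phi_i(s_*)}6\bigl((z-d)^3-z^3\bigr)=A_{ii}b_i(s_*)>0\qquad\text{for all }z<\min(0,d).
\]
The left-hand side is zero if $d=0$, and is not constant if $d\ne0$. This contradiction shows that $\tilde s_*$ is cascading for small $\delta$.
\end{proof}

\section{General networks and non-separable costs}\label{sec:net}
The constants \eqref{eq:const} depend neither on the quadratic form of the cost nor on the global geometry. Let $\mathcal N$ be a finite network as in \cite[Section 4]{AMT}, with costs satisfying the assumptions made there. Suppose in addition that the terminal costs are smooth on each edge, and that the running costs have the form
\[
L_j[m](x,v)=\Lambda_j\Bigl(x,v,\int_{\mathcal N}k_j(x,y)\,m(dy)\Bigr).
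\]
Here $k_j$ is vector-valued and edgewise smooth, and $\Lambda_j$ is smooth and even in $v$, with $\partial_v^2\Lambda_j>0$. The waiting cost at a vertex $O$ is denoted by $L_O[m]$.

Let $\mu$ be a relaxed equilibrium carried by uniformly bounded and uniformly Lipschitz trajectories, as constructed in \cite{AMT}. Fix an edge $J_i$ adjacent to $O$, parametrized by the distance to $O$, and a time $s_*\in(0,T)$. We assume that there is an open interval $I\ni s_*$ with the following properties.
\begin{description}
\item{[N1]} Each trajectory in ${\rm supp}\,\mu$ does one of three things. It stays at a vertex during $I$; or it stays inside an edge during $I$; or it waits at $O$ from the beginning of $I$, enters $J_i$ during $I$, and remains inside $J_i$ up to and including time $T$.
\item{[N2]} For $t\in I$, $L_O[m(t)]=L_i[m(t)](0,0)$ and $f(t):=\partial_xL_i[m(t)](0,0)>0$.
\item{[N3]} The functional $\Theta[m]=\partial_v^2L_i[m](0,0)\,\partial_xL_i[m](0,0)$ satisfies
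\[
B:=\partial_y\frac{\delta\Theta}{\delta m}[m(s_*)](y)\Big|_{y=0}>0,
\]
where $\delta\Theta/\delta m$ is its first variation and $y$ varies in $J_i$.
\end{description}
Unlike [M2], [N1] is a hypothesis on the equilibrium. In the setting of Section \ref{sec:MFG}, $B=A_{ii}$. Let $\nu$ be the distribution of the times in $I$ at which agents enter $J_i$ from $O$.

\begin{theorem}\label{th:net}
Under these assumptions, the alternative of Theorem \ref{th:class}(ii) holds for $\nu$ at $s_*$, with the same constants $\lambda$ and $\kappa$.
\end{theorem}
\begin{proof}
We may assume that $s_*\in{\rm supp}\,\nu$. Write $L(x,v,t)=L_i[m(t)](x,v)$ and $H(x,p,t)=\sup_v(pv-L)$. The function $H$ is even in $p$. Set $h(t)=H_{pp}(0,0,t)>0$, so that $\Theta[m(t)]=f/h$.

The time changes used in Lemma \ref{lem:traj} show that the energy is continuous at a departure. By [N2], the departure speed $v$ satisfies $vL_v(0,v,s)-L(0,v,s)=-L(0,0,s)$, so $v=0$ by strict convexity. An agent leaving at $s$ thus follows the solution $\gamma_s$ of $X'=H_p$, $P'=-H_x$ with $(X,P)(s)=(0,0)$. Its initial acceleration is $hf>0$. Since ${\rm supp}\,\mu$ is compact, it contains a trajectory leaving at $s_*$. By [N1] and continuous dependence, $\gamma_s$ lies inside $J_i$ on $(s,T]$ for all $s$ near $s_*$.

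Fix $t_1\in I$ with $t_1<s_*$. Let $w_0(s)\ge0$ be the excess cost, from $(O,t_1)$, of waiting until $s$ and then following $\gamma_s$. It vanishes on ${\rm supp}\,\nu$. With $g$ the terminal cost on $J_i$, set $U(x,p,s)=P(T)+g'(X(T))$. Then $U_s+H_pU_x-H_xU_p=0$. At $(0,0,s)$, define
\[
w_1=-U,\qquad w_2=U_p,\qquad w_3=-hU_x-fU_{pp},
\]
and let $\zeta_s=-\partial_s\gamma_s$. Using [N2] and the evenness of $H$, we find $w_0'=\zeta_s(T)w_1$, $w_1'=fw_2$ and $w_2'=w_3$.

If $s_*$ is an isolated zero of $w_0$, then (a) holds. Otherwise we argue as in Lemma \ref{lem:W}. Optimal trajectories $\gamma_s$ do not meet, so $\zeta=\zeta_{s_*}\ge0$. This function is the first component of a nonzero solution $(\zeta,\pi)$ of the linearized Hamiltonian system, and $\zeta'=H_{px}\zeta+H_{pp}\pi$. So it has no double zero. Since $\pi(T)+g''\zeta(T)=w_1'(s_*)=0$, we get $\zeta(T)>0$. The flow preserves area, so \eqref{eq:gradU} holds with $c_i=0$. Together with $w_3(s_*)=0$, it gives $U_x=-f/\zeta(T)$ and $U_{pp}=h/\zeta(T)$ at $s_*$.

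By [N1], all velocities are continuous in $I$. The only jumps of acceleration are those of size $hf$ at the departures from $O$. As in Lemma \ref{lem:eq}, each moment $\int\psi\,dm(t)$ has tame derivatives of orders one and two, and its third derivative is $\psi_i'(0)hf\,\nu$ plus a tame density. The functions $h$ and $f$ are smooth functions of finitely many moments. Up to tame densities, therefore, $D^3h=B_hhf\,\nu$ and $D^3f=B_fhf\,\nu$, where the continuous functions $B_h$ and $B_f$ are defined from $h$ and $f$ as $B$ is from $\Theta$. By the transport equation, the first three time derivatives of $U_x$ and $U_{pp}$ involve at most two time derivatives of $H$, and are tame. Hence
\[
D^3w_3=\phi\,ds-b\,\nu,\qquad b=hf\,(U_xB_h+U_{pp}B_f),
\]
with $\phi$ tame. At $s_*$ we have $B=(hB_f-fB_h)/h^2$, so $b(s_*)=h^3fB/\zeta(T)>0$. With $w_4=w_3'$ and $w_5=w_4'$, we obtain a chain near $s_*$ with $\eta=b\nu$. Proposition \ref{prop:obst} and Lemma \ref{lem:growth} complete the proof.
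\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:model}}\label{sec:app}
Consider the monic polynomial of degree six
\[
P(s)=s^2(1-s)^2\bigl(\alpha(1-s)+\beta s-s(1-s)\bigr).
\]
Its Taylor coefficients of orders $2,3,4,5$ are
\[
\begin{array}{lllll}
\text{at }0:&\quad\alpha,&\quad\beta-3\alpha-1,&\quad3\alpha-2\beta+3,&\quad\beta-\alpha-3,\\
\text{at }1:&\quad\beta,&\quad3\beta-\alpha+1,&\quad3\beta-2\alpha+3,&\quad\beta-\alpha+3.
\end{array}
\]
We require $P(1+s)$ and $\lambda^6P(s/\lambda)$ to agree up to order four at $s=0$. The conditions of orders two and four hold if
\[
\beta=\lambda^4\alpha,\qquad\alpha=\frac3{2\lambda^4+5\lambda^2+2}.
\]
The condition of order three then becomes
\[
0=\lambda^7-5\lambda^5-11\lambda^4-11\lambda^3-5\lambda^2+1
=(\lambda+1)(\lambda^2+\lambda+1)\,\lambda^2(\omega^2-2\omega-5),
\]
where $\omega=\lambda+\lambda^{-1}$. It holds for the number $\lambda$ in \eqref{eq:const}, since $\omega=1+\sqrt6$. As $\lambda<1/3$, we have $\alpha>1$, so $P>0$ on $(0,1)$.

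Let $h_n=(1-\lambda)\lambda^n$. Define $Z=0$ on $[0,\infty)$ and
\[
Z(s)=\frac{h_n^6}{720}\,P\Bigl(\frac{s+\lambda^n}{h_n}\Bigr)\quad\text{on }[-\lambda^n,-\lambda^{n+1}],\qquad n\ge0 .
\]
This function is $C^4$ and self-similar, it has the required zero set, and $Z^{(6)}=1$ between its negative zeros. At $-\lambda^{n+1}$, the fifth derivative jumps down by
\[
\frac{h_n}6\bigl(3(1+\lambda)-(1-\lambda)(\alpha-\beta)\bigr)
=\lambda^{n+1}\,\frac{\sqrt{\omega^2-4}}2\Bigl(1-\frac{\omega(\omega-2)}{2\omega^2+1}\Bigr)=\kappa\lambda^{n+1}.
\]
Finally $Z^{(5)}(s)=O(|s|)$, so $D^6Z$ has no atom at $0$. \qed

\end{document}
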